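# LIMIT THEOREMS FOR THE K NEAREST DEPTH NEIGHBOURS CLASSIFIER WITH ESTIMATED DEPTH

Claude

*Autonomous unpublished manuscript*

The $k$ nearest depth neighbours (kNDN) classifier compares volumes of depth neighbourhoods. Vencálek and Hlubinka found the limit of the volume ratio for two unimodal elliptical distributions with known depth. We find the limit when the depth is estimated from the training set itself, for any number of groups and a possibly data-driven $k$ with $k\to\infty$, $k/n\to0$. Almost surely, the volumes recover, in measure, the averages of the densities over the depth contours. For the Mahalanobis depth with strongly consistent parameter estimates, this holds for all densities. For the projection depth it holds whenever the directional medians and median absolute deviations are unique. For the leave-one-out halfspace depth it holds if the density is a function of the depth and tied points are counted, or if the projections have regular densities and $k/\log n\to\infty$. In particular, for $d\ge2$ and each of the three depths, the rule that counts tied points is strongly Bayes consistent for all elliptical densities on $\mathbb R^d$.

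*Keywords:* Bayes consistency, empirical depth, halfspace depth, projection depth, nearest neighbours

*Classification:* 62H30, 62G20

## 1. INTRODUCTION

A depth function orders the points of $\mathbb R^d$ from the centre of a distribution outwards. If the density is constant on the depth contours, its estimation becomes a one-dimensional task. Fraiman, Liu and Meloche [3] used this observation to obtain a density estimator with a univariate rate of convergence. For elliptical densities see also [10].

Several classifiers rest on the same reduction. They include the maximal depth rule [6], the projection depth classifier with kernel smoothing [2], the DD-classifier [8], and the recent additive models in Mahalanobis distances [5, 16]. Their Bayes optimality is studied under elliptical symmetry. The classifier of Paindaveine and Van Bever [12] is consistent far more generally, but its neighbourhoods shrink to a point, so it gives up the reduction to one dimension.

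The kNDN classifier of Vencálek and Hlubinka [15] finds in each group the $k$ observations whose depth is closest to that of a new point $x$. It selects the group in which the corresponding neighbourhood has the smallest volume. The main result [15, Theorem 3.2] states that the ratio of the volumes tends in probability to $\pi_2f_2(x)/(\pi_1f_1(x))$. It concerns two elliptical densities with continuous decreasing generators, and its neighbourhoods are built from the *true* Mahalanobis distances.

The present paper treats neighbourhoods built from the *empirical* depth, and it does not assume ellipticity. Under the conditions of Section 3.3 we show that the rule asymptotically follows the Bayes rule for the densities averaged over their depth contours. The convergence is almost sure, in measure with respect to $x$, and uniform in $k$. For the densities considered in [15] and $k/\log n\to\infty$, we also obtain convergence at fixed points, with a rate. To our knowledge these results are new.

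They do not follow by inserting a consistent depth estimate into [15]. A neighbourhood has thickness of order $k/n$, whereas the error of an empirical contour is typically of order $n^{-1/2}$. For $k\ll\sqrt n$ the empirical and the true neighbourhood may therefore hardly overlap. Instead, we compare the number of observations in an empirical neighbourhood with the probability of that same random set.

Section 2 fixes the notation. Section 3 contains the results and Section 4 some examples. The proofs, with the sources of the techniques used, are given in the Appendix.

## 2. THE CLASSIFICATION PROBLEM

There are $K\ge2$ groups with priors $\pi_i>0$ and densities $f_i$ with respect to the Lebesgue measure $\lambda$ on $\mathbb R^d$. The training set consists of the first $n$ terms of an i.i.d. sequence of labelled observations from the mixture. Of these, $n_i$ belong to group $i$, and $N_i(A)$ of those lie in the set $A$.

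The misclassification probability $R(c)$ of a classifier $c$ and the Bayes risk $R^*$ satisfy
$$R(c)-R^*=\int\Big(\max_i\pi_if_i(x)-\pi_{c(x)}f_{c(x)}(x)\Big)\,dx.\tag{1}$$
Rules $c_n$ based on the training set are *strongly Bayes consistent* if $R(c_n)\to R^*$ almost surely (a.s.).

When a single group is discussed, its index is dropped. Then $X_1,\dots,X_n$ is a sample from $P$ with density $f$, its empirical measure is $P_n$, and $N=nP_n$. The population depth is $D$, the empirical depth is $D_n$, and $\delta_n=\sup_x|D_n(x)-D(x)|$. The letter $u$ always denotes a unit vector.

## 3. CLASSIFICATION USING EMPIRICAL DEPTH NEIGHBOURHOODS

### 3.1. Construction of the classifier

**Definition 3.1.** A *shell* is a set $\{y:D_n(y)\in I\}$, where $I$ is an interval. A shell $\{s\le D_n\le t\}$ is a *$k$-shell* if
$$N(\{s<D_n<t\})\le k\le N(\{s\le D_n\le t\}).$$

The smallest set $\{|D_n-D_n(x)|\le\epsilon\}$ with at least $k$ observations is a $k$-shell. So is the empirical version of the one-sided neighbourhood in [15, Theorem 3.2].

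Fix positive integers $a_n\le b_n$ such that
$$a_n\to\infty,\qquad b_n/n\to0.\tag{2}$$
For each $x$ choose an integer $k\in[a_n,b_n]$ and, in each group, a $k$-shell $L_i(x)$ containing $x$. These choices may depend on $x$ and on the training set in any measurable way. The *volume rule* of [15] and the *count rule* are, respectively,
$$\arg\min_i\lambda(L_i(x))\qquad\text{and}\qquad\arg\max_i\frac{N_i(L_i(x))}{\lambda(L_i(x))},$$
where $1/0=\infty$ and $1/\infty=0$. The two rules agree when each neighbourhood holds exactly $k$ observations, as is presupposed in [15]. They can differ only through ties in depth.

### 3.2. Depth functions

We consider the three depths used in [15].

**(M) Mahalanobis depth.** Here $D=1/(1+O)$ with $O(x)=(x-\mu)^\top\Sigma^{-1}(x-\mu)$ and $\Sigma$ positive definite. The empirical versions $O_n$, $D_n$ use any estimators that converge a.s. to $(\mu,\Sigma)$. No rate is required.

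**(P) Projection depth.** Let $\xi(u)$ be the median of $u^\top X$ and $\sigma(u)$ the median of $|u^\top X-\xi(u)|$. Both are assumed to be unique for every $u$. Then $D=1/(1+O)$ with
$$O(x)=\sup_u\psi(u,x),\qquad\psi(u,x)=\frac{u^\top x-\xi(u)}{\sigma(u)}.$$
No absolute value is needed, since $\xi(-u)=-\xi(u)$. The empirical versions use sample medians, taken as averages of the two middle order statistics (which coincide for odd $n$).

**(H) Halfspace depth.** Put $G(u,t)=\Pr(u^\top X\ge t)$ and
$$D(x)=\min_uG(u,u^\top x),\qquad D_n(x)=\frac1n\min_u\#\{j:X_j\ne x,\ u^\top X_j\ge u^\top x\}.$$
Thus a training point is not counted in its own depth. At all other points $D_n$ is the usual sample depth, so no volume is affected.

### 3.3. Limit and optimality of the classifier

Let $Q$ be the distribution of $D(X)$, and put $V(B)=\lambda(\{D\in B\})$ for Borel sets $B\subset(0,\infty)$. By Lemma A.2 below, $V$ is finite on compact subsets of $(0,\infty)$ and $Q(\{0\})=0$. Clearly $Q\ll V$. The *contour average* of $f$ is
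$$\bar f(x)=\frac{dQ}{dV}(D(x)),$$
with $\bar f=0$ on $\{D=0\}$. It is the density which is a function of $D$ and gives $D(X)$ the same distribution as $f$ does. In particular, $\bar f=f$ exactly when $f$ is almost everywhere (a.e.) a Borel function of $D$.

In the cases (M) and (P) no further assumption is made. In the case (H) we need one of the following.

**(H1)** $\bar f=f$ a.e.

**(H2)** On the set $\{(u,t):0<G(u,t)<1\}$, the derivative $\partial G/\partial t$ exists, is negative and is jointly continuous. In addition, $a_n/\log n\to\infty$.

Below, convergence *in measure* means convergence in Lebesgue measure on every bounded set. It implies convergence in probability for a test point with any density.

**Theorem 3.2.** Assume (2), and let each group satisfy one of (M), (P), (H1), (H2). Then a.s., for every $i$,
$$\sup\left|\frac{N_i(L)}{n\lambda(L)}-\pi_i\bar f_i(x)\right|\to0\quad\text{in measure},\tag{3}$$
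where the supremum is over all $k\in[a_n,b_n]$ and all $k$-shells $L\ni x$ of group $i$.

Under (M), (P) or (H2), the count $N_i(L)$ in (3) may be replaced by $k$. For two such groups it follows that, a.s.,
$$\frac{\lambda(L_i(x))}{\lambda(L_j(x))}\to\frac{\pi_j\bar f_j(x)}{\pi_i\bar f_i(x)}\quad\text{in measure on }\{\bar f_i>0\}.$$

Let $\mathcal B(x)$ be the set of indices maximising $\pi_if_i(x)$, and $\bar{\mathcal B}(x)$ the set of those maximising $\pi_i\bar f_i(x)$. In the next statement "a.e." refers to the mixture distribution.

**Corollary 3.3.** Under the assumptions of Theorem 3.2, let $c_n$ be the count rule. If every group satisfies (M), (P) or (H2), then $c_n$ may also be the volume rule.

(a) If $\bar{\mathcal B}(x)\subset\mathcal B(x)$ a.e., then $c_n$ is strongly Bayes consistent.

(b) If $\bar{\mathcal B}(x)$ consists a.e. of a single index $\bar c(x)$, then $R(c_n)\to R(\bar c)$ a.s. In this case the condition in (a) is also necessary.

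(c) In all cases, $\limsup_nR(c_n)\le R^*+\sum_i\pi_i\int|f_i-\bar f_i|\,d\lambda$ a.s.

The last result concerns fixed points and is stated for one group. Write $M(x)=[(x-\mu)^\top\Sigma^{-1}(x-\mu)]^{1/2}$.

**Theorem 3.4.** Let $f=g\circ M$, where $g$ is continuous and non-increasing, with modulus of continuity $\omega$. Use any of the three depths, in the case (M) with the same $\mu$ and $\Sigma$. Assume (2) and $a_n/\log n\to\infty$. Let $\mathcal K$ be a compact subset of $\{f>0\}\setminus\{\mu\}$, which in the case (P) does not meet the contour $\{D=1/2\}$. Then a.s.
$$\frac{k}{n\lambda(L)}=f(x)+\mathcal O\left(\sqrt{\frac{\log n}{k}}+\omega\Big(\frac kn+\delta_n\Big)\right),$$
uniformly over $x\in\mathcal K$, $k\in[a_n,b_n]$ and $k$-shells $L\ni x$.

For such $k$, the limit in [15, Theorem 3.2] therefore holds with empirical depth, almost surely, and uniformly on sets $\mathcal K$ allowed for both groups. Suppose that $g$ is Lipschitz and $\delta_n=\mathcal O((\log n/n)^{1/3})$, the latter being automatic in the case (H). Then $k\asymp n^{2/3}(\log n)^{1/3}$ gives the error $\mathcal O((\log n/n)^{1/3})$ in every dimension.

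### 3.4. Practical issues

- *Choice of $k$.* Because of the supremum in (3), $k$ may be selected from $[a_n,b_n]$ by cross-validation on the same data.
- *Outsiders.* With two-sided neighbourhoods, points outside the convex hull of a group need no separate treatment.
- *Computation.* The results concern exact depths and volumes. Approximations by random projections or by convex hulls of training points are not analysed here.

## 4. EXAMPLES

**Elliptical densities.** Let $d\ge2$ and $f=g\circ M$, where $g$ is merely measurable. Let $Z$ be a coordinate of $\Sigma^{-1/2}(X-\mu)$, and let $r_0\le\infty$ be the essential supremum of $M(X)$. The density of $Z$ is proportional to
$$\int_{\mathbb R^{d-1}}g\big(\sqrt{t^2+\|y\|^2}\big)\,dy,$$
which is positive for $|t|<r_0$. Hence the medians in (P) are unique. With $q$ the median of $|Z|$, we have $D=\Psi\circ M$, where in the cases (M), (P), (H), respectively,
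$$\Psi(r)=\frac1{1+r^2},\qquad\Psi(r)=\frac1{1+r/q},\qquad\Psi(r)=\Pr(Z\ge r).\tag{4}$$
Each $\Psi$ is strictly decreasing on $[0,r_0)$, so $\bar f=f$. The count rule is thus strongly Bayes consistent under (2) alone, even for discontinuous, unbounded or multimodal generators. In the cases (M) and (P) the same is true of the volume rule.

If $g$ is continuous and non-increasing, all this also holds for $d=1$. The density of $Z$ is then continuous by dominated convergence, so $G$ is as required in (H2).

**Other densities.** The uniform density on any convex body satisfies (H1), because $\{D>0\}$ is the interior of the body. Every positive continuous density with $f(x)=\mathcal O(\|x\|^{-d})$ satisfies the condition on $G$ in (H2), again by dominated convergence.

**An inconsistent case.** Let $\varphi$ be the standard normal density on $\mathbb R^2$ and $\theta$ the polar angle. Put $f_1=2\varphi\,1\{\sin4\theta>0\}$ and $f_2=2\varphi\,1\{\sin4\theta<0\}$, and let $\pi_1>\pi_2$. Both groups have mean zero and identity covariance matrix. For the Mahalanobis depth based on sample moments, $\bar f_1=\bar f_2=\varphi$. Corollary 3.3(b) gives $R(c_n)\to\pi_2$, although $R^*=0$.

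## 5. CONCLUDING REMARKS

Under the stated assumptions, the kNDN rule replaces each density by its contour average. Estimating the depth from the same data does not change this limit. For the Mahalanobis and projection depths, and for the count rule under (H1), it does not restrict the growth of $k$ either.

We have not determined whether $a_n/\log n\to\infty$ can be dropped from (H2). We also use this condition for convergence at a fixed point, whereas [15], with known depth and convergence in probability, does not need it.

## APPENDIX

We work with a single group unless stated otherwise. A *slab* is a set $\{z:u^\top z\in I\}$ with $I$ an interval, so halfspaces are slabs. Write $H(u,y)=\{z:u^\top z\ge u^\top y\}$.

The first lemma uses the symmetrisation of Vapnik and Chervonenkis [14], applied to unions of cells as in Lugosi and Nobel [11]. Its third step is in the spirit of Fraser's sequentially determined blocks [4]. For the connection between depth and such blocks see [9].

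**Lemma A.1.** Let $\mathcal T$ consist of (a) one non-random Borel function, or (b) all polynomials of degree at most two, or (c) the halfspace depth $D_n$. Let $\Delta_{n,m}$ be the supremum of $|\sqrt{N(U)}-\sqrt{nP(U)}|$ over all sets $U=\{T\in I_1\cup\dots\cup I_m\}$, where $T\in\mathcal T$ and the $I_j$ are intervals. Then, for $t>0$,
$$\Pr(\Delta_{n,m}>t+2)\le C_d\,n^{(d+1)(d+2)}\beta(n,m)\,e^{-t^2/2},\qquad\beta(n,m)=\sum_{j\le2m}\binom{2n}{j}.$$

*Proof.* The supremum is unchanged if endpoints and polynomial coefficients are taken rational, so it is measurable.

*Step 1: Symmetrisation.* Let $N'$ count the points of an independent second sample of size $n$. On the event $\{\Delta_{n,m}>t+2\}$, use the first sample to choose a set $U$ for which the deviation exceeds $t+2$. Given the first sample, $N'(U)$ is binomial, so
$$E\big(\sqrt{N'(U)}-\sqrt{nP(U)}\big)^2\le1.$$
With conditional probability at least $3/4$ we thus have $|\sqrt{N(U)}-\sqrt{N'(U)}|>t$, and hence
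$$|N(U)-N'(U)|>t\sqrt{N(U)+N'(U)}.\tag{5}$$
It suffices to bound the probability that (5) holds for some $U$. Condition on the set $\mathcal Z$ of all $2n$ points, which are a.s. distinct. The first sample is then a uniformly distributed $n$-subset $S$ of $\mathcal Z$. Label its points $+1$ and the others $-1$.

*Step 2: Cases (a) and (b).* Consider a uniformly random arrangement of $n$ labels $+1$ and $n$ labels $-1$. By Hoeffding's inequality for sampling without replacement [7], the sum over $s$ fixed positions exceeds $t\sqrt s$ in absolute value with probability at most $2e^{-t^2/2}$. At most $\beta(n,m)$ sets of positions are unions of $m$ blocks of consecutive positions, since the indicator of such a set changes value at most $2m$ times.

If $\mathcal Z$ is listed in non-decreasing order of $T$, then $U\cap\mathcal Z$ is such a union. In the case (a) one listing suffices. In the case (b) the listing is determined by the signs of $\binom{2n}2$ linear forms in $\binom{d+2}2$ coefficients, so $\mathcal O(n^{(d+1)(d+2)})$ listings suffice. These listings do not depend on $S$, and a union bound completes both cases.

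*Step 3: Case (c).* For $z\in\mathcal Z$,
$$nD_n(z)=\min\{|(H\cap S)\setminus\{z\}|:H\ni z\text{ a closed halfspace}\}.$$
We reveal the labels one at a time. Let $Y$ be the set of points already examined. Among the closed halfspaces containing exactly one point of $\mathcal Z\setminus Y$, choose one that minimises $|H\cap Y\cap S|$. Break ties by a fixed ordering of the sets $H\cap\mathcal Z$. Call the minimum $h$, and examine next the unexamined point $z$ of the chosen halfspace.

Any closed halfspace that meets $\mathcal Z\setminus Y$ can be replaced by one containing exactly one unexamined point and no new point of $\mathcal Z$. To see this, enlarge and tilt it slightly, so that it contains the same points and all projections on its normal are distinct, and then translate it.

Consequently $nD_n(z')\ge h$ for every unexamined $z'$, while the chosen halfspace shows that $nD_n(z)=h$. The points are therefore examined in non-decreasing order of $D_n$.

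Each point is selected using only the labels already revealed. Hence the successive labels are draws without replacement and form a uniformly random arrangement. The bound of Step 2 applies to this single listing. □

Put $\ell(n,m)=m\log(en/m)$. For $1\le m\le n$ we have $\ell(n,m)\ge\log(en)$ and $\beta(n,m)\le e^{2\ell(n,m)}$. Take $t=C\sqrt{\ell(n,m)}$ with $C$ so large that the bound in Lemma A.1 is $\mathcal O(n^{-3})$. The Borel–Cantelli lemma gives, a.s.,
$$\Delta_{n,m}=\mathcal O\big(\sqrt{\ell(n,m)}\big)\quad\text{uniformly in }m\le n.\tag{6}$$
In particular, a.s.,
$$\big|\sqrt{N(U)}-\sqrt{nP(U)}\big|=\mathcal O\big(\sqrt{\log n}\big)\quad\text{uniformly over slabs }U.\tag{7}$$

The next lemma collects standard properties of the three depths.

**Lemma A.2.** In the cases (M), (P) and (H), $D$ is continuous and vanishes at infinity, $Q$ has no atoms, and $\delta_n\to0$ a.s. In the cases (M) and (P), $O$ is convex and has a non-zero gradient a.e., and the same holds for $O_n$ when $n$ is large.

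*Proof.* The case (M) is immediate.

In the case (P), let $u_n\to u$. By (7) and uniqueness of the median, both middle order statistics of the $u_n^\top X_j$ tend to $\xi(u)$. For the same reasons, both middle order statistics of the absolute deviations tend to $\sigma(u)$. The argument applied to $P$ itself shows that $\xi$ and $\sigma$ are continuous. By compactness, all four order statistics converge uniformly in $u$. Since $\sigma>0$, we get $\sup|O_n-O|/(1+O)\to0$, and so $\delta_n\to0$.

The function $O$ is convex and tends to infinity at infinity. At a point of differentiability, every maximiser $u$ of $\psi(\cdot,x)$ satisfies $\nabla O(x)=u/\sigma(u)$. Thus the maximiser is unique and the gradient is non-zero. A gradient vanishes a.e. on a level set, so the level sets are Lebesgue null. The same reasoning applies to $O_n$.

In the case (H), continuity of $G$ gives continuity of $D$, tightness gives its decay, and (7) gives $\delta_n=\mathcal O(\sqrt{\log n/n})$. The set $\{D=t\}$ is a difference of two convex sets, so its boundary is null. If it had positive probability, its interior would contain a Lebesgue density point $x$ of $\{f>0\}$. For a minimising direction $u$ at $x$ and all $s>0$ we would then have
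$$D(x+su)\le G(u,u^\top x+s)<D(x),$$
a contradiction. □

We use two consequences. First,
$$\text{a shell containing }x\text{ and }y\text{ contains }\{D(x)+2\delta_n\le D\le D(y)-2\delta_n\}.\tag{8}$$
Second, the Glivenko–Cantelli theorem for $D(X_j)$ gives $\sup_tP_n(D_n=t)\le\sup_tP_n(|D-t|\le\delta_n)\to0$. Hence, a.s.,
$$P_n(L)\to0\quad\text{uniformly over all }k\text{-shells with }k\le b_n.\tag{9}$$

In the case (P), call $x$ *regular* if $O$ is differentiable at $x$ and $O(x)\ne1$. Almost every point is regular.

**Lemma A.3.** There are non-random open sets $\Omega_1\subset\Omega_2\subset\cdots$ with $P(\Omega_r)\to1$ such that a.s., for each $r$,
$$\big|\sqrt{N(U\cap\Omega_r)}-\sqrt{nP(U\cap\Omega_r)}\big|=\mathcal O\big(\sqrt{\ell(n,m)}\big),$$
uniformly over $m\le n$ and unions $U$ of $m$ shells. In the cases (M) and (H), $\Omega_r=\mathbb R^d$. In the case (P), the sets $\Omega_r$ cover all regular points.

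*Proof.* The cases (M) and (H) are contained in (6). For (P) we show that, on a small ball, the empirical depth does not depend on the exact positions of the observations in that ball.

*Step 1: Choice of the ball.* Let $x_0$ be regular, with unique maximiser $u_0$. Then $O(x_0)>0$, since otherwise $-u_0$ would be a maximiser too. Put
$$z_0=u_0^\top x_0-\xi(u_0),\qquad\rho=\tfrac15\min\{z_0,|z_0-\sigma(u_0)|\}>0.$$
Choose an open neighbourhood $W$ of $u_0$ in the sphere and an open ball $B$ centred at $x_0$ such that
$$|u^\top y-\xi(u)-z_0|<\rho,\qquad|\sigma(u)-\sigma(u_0)|<\rho\qquad(u\in W,\ y\in B).$$
Shrink $B$ so that $O(y)-\psi(u,y)$ is bounded away from zero for $y\in B$ and $u\notin W$. Then a.s., for large $n$, the supremum defining $O_n$ on $B$ may be restricted to $W$.

*Step 2: Collapsing the sample.* Let $A\subset B$ be a Borel set with $P(A)>0$. Replace every observation in $A$ by $x_0$. Let $\tilde O_n$ be computed from this collapsed sample, with the supremum restricted to $W$. Put $\tilde O_n=0$ if this does not define a finite function.

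For large $n$, the middle order statistics of the original sample are within $\rho$ of $\xi(u)$ and $\sigma(u)$, respectively, for all $u$. Let $u\in W$. The projection of every point of $B$ lies above both middle projections, so collapsing leaves the sample median unchanged. The absolute deviation of every point of $B$ is within $2\rho$ of $z_0$, while both middle absolute deviations are within $2\rho$ of $\sigma(u_0)$. So collapsing leaves these unchanged too. Hence a.s. $O_n=\tilde O_n$ on $B$ for all large $n$.

*Step 3: Counting.* Given the collapsed sample, $\tilde O_n$ is non-random and the $N(A)$ observations in $A$ are i.i.d. from $P(\cdot\mid A)$. Apply Lemma A.1(a) conditionally, noting that its bound increases with the sample size. The Borel–Cantelli argument for (6), followed by Step 2, gives a.s.
$$\Big|\sqrt{N(U\cap A)}-\sqrt{N(A)P(U\cap A)/P(A)}\Big|=\mathcal O\big(\sqrt{\ell(n,m)}\big),$$
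uniformly in $m$ and $U$. By (6) with $T=1_A$, we have $|\sqrt{N(A)}-\sqrt{nP(A)}|=\mathcal O(\sqrt{\log n})$. This proves the required bound with $A$ in place of $\Omega_r$. That bound is trivial if $P(A)=0$.

Cover the regular points by countably many such balls $B_1,B_2,\dots$, and put $\Omega_r=B_1\cup\dots\cup B_r$, $\Omega_0=\emptyset$. Apply the bound to the disjoint sets $B_j\setminus\Omega_{j-1}$, and add the results using
$$\Big|\sqrt{\textstyle\sum_jp_j}-\sqrt{\textstyle\sum_jq_j}\Big|\le\sum_j|\sqrt{p_j}-\sqrt{q_j}|.\qquad\square$$

The next lemma shows that thin empirical shells weight the parts of a contour correctly. It is a variant of known results on convergence in variation of image measures [1], adapted to cover the step function $D_n$ of the case (H).

**Lemma A.4.** Assume (M), (P), or (H) with the condition on $G$ in (H2). Almost surely the following holds. Let $\phi$ be integrable and vanish a.e. on $\{D=0\}$. Let $m_n$ be positive integers, with $m_n=o(n/\log n)$ in the case (H). Then
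$$\sup\sum_{j=1}^{m_n}\Big|\int_{\{D_n\in I_j\}}\phi\,d\lambda-\int_{\{D\in I_j\}}\phi\,d\lambda\Big|\to0,$$
where the supremum is over pairwise disjoint intervals $I_j$.

*Proof.* Choose $h_n>0$ with $m_nh_n\to0$ and, in the case (H), $nh_n/\log n\to\infty$. In that case we may work with the usual sample depth, since this changes no integral.

*Step 1: Slopes.* We claim that at a.e. $x$ with $D(x)>0$ the gradient exists and equals $\alpha v$, with $\alpha>0$ and $\|v\|=1$, and that
$$\frac{D_n(y+sv)-D_n(y)}s\to\alpha\qquad\text{as }n\to\infty,\ y\to x,\ s\to0,\ s\ge h_n.\tag{10}$$

For (M) and (P) we use the following fact [13, Theorem 24.5]. If finite convex functions $O_n$ converge pointwise to $O$, and $O$ is differentiable at $x$, then all subgradients of $O_n$ at points $y_n\to x$ tend to $\nabla O(x)$. A difference quotient of $O_n$ lies between the slopes given by subgradients at its endpoints. Since $D_n=1/(1+O_n)$, the claim follows from Lemma A.2.

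For (H), put $p=-\partial G/\partial t$. If $D(x)>0$, then $0<G(u,u^\top x)<1$ for all $u$. By compactness, $D$ is locally Lipschitz on $\{D>0\}$, and hence differentiable a.e. there. At such a point every minimising direction satisfies $\nabla D(x)=-p(u,u^\top x)u$. Thus the minimiser is unique, it equals $-v$, and $\alpha=p(-v,-v^\top x)$.

Let $u$ and $u'$ be empirical minimising directions at $y$ and $y+sv$. By (7) and uniqueness, both tend to $-v$. Moreover,
$$P_n\big(H(u',y+sv)\setminus H(u',y)\big)\le D_n(y+sv)-D_n(y)\le P_n\big(H(u,y+sv)\setminus H(u,y)\big).$$
Both slabs have probability $(\alpha+o(1))s$. Since $ns/\log n\to\infty$, (7) shows that their empirical masses are also $(\alpha+o(1))s$. This proves (10).

*Step 2: One ball.* Fix $\epsilon\in(0,1/2)$. By (10), every sufficiently small closed ball $B$ centred at $x$ has the following property. For $T=D_n$ with $n$ large,
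$$|T(y+sv)-T(y)-\alpha s|\le\epsilon\alpha s\qquad(y,\,y+sv\in B,\ s\ge h_n).$$
Letting $n\to\infty$ gives the same inequality for $T=D$ and all $s>0$.

Complete $I_1,\dots,I_{m_n}$ to a partition of $\mathbb R$ into at most $2m_n+1$ intervals $I_j$. Take a chord of $B$ parallel to $v$, of length $l$. On it, $D$ and $D_n$ take values in a common interval $J$ of length at most $(1+\epsilon)\alpha l+2\delta_n$. Let $l_j$ and $l_j'$ be the measures of the parts of the chord where $D\in I_j$ and $D_n\in I_j$. Both are at most
$$w_j=h_n+\frac{|I_j\cap J|}{(1-\epsilon)\alpha}.$$
Since $\sum l_j=\sum l'_j=l$,
$$\sum_j|l_j-l'_j|\le2\Big(\sum_jw_j-l\Big)\le8\epsilon l+2(2m_n+1)h_n+8\delta_n/\alpha.$$
Integrating over the chords shows that, for $\phi=1_B$, the supremum in the lemma is at most $8\epsilon\lambda(B)+o(1)$.

*Step 3: General $\phi$.* Approximate $\phi$ by a continuous function with compact support in $\{D>0\}$, and apply Vitali's covering theorem. This yields finitely many disjoint balls $B_r$ as in Step 2 and constants $\phi_r$ with $\|\phi-\sum\phi_r1_{B_r}\|_{L^1}<\epsilon$. The upper limit of the supremum is then at most $2\epsilon+8\epsilon(\|\phi\|_{L^1}+\epsilon)$. Let $\epsilon\to0$. □

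**Proof of Theorem 3.2:** Work on the event of probability one on which the conclusions of Lemmas A.2 and A.3 hold, as does that of Lemma A.4 where it applies. On this event we also require the Glivenko–Cantelli theorem for $D(X_j)$, and $P_n(\Omega_r)\to P(\Omega_r)$ for all $r$. The event does not depend on $a_n$ and $b_n$.

Let $\mathcal E_n(x)$ be the supremum of $|P_n(L)/\lambda(L)-\bar f(x)|$ over all $k$-shells $L\ni x$ with $a_n\le k\le b_n$.

We use two elementary facts about intervals. A family of intervals, each containing one of the values $D_n(X_j)$, has a countable subfamily with the same union. In particular, the supremum and the infimum of $P_n(L)/\lambda(L)$ are Borel functions of $x$, and so is $\mathcal E_n$. Further, every finite family of intervals has two subfamilies, each pairwise disjoint, which together have the same union.

*Step 1: Approximation.* For a signed measure $\kappa$, put
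$$\|\kappa\|_{n,m}=\sup\sum_{j=1}^m|\kappa(\{D_n\in I_j\})|,$$
the supremum being over disjoint, possibly empty, intervals. Separating positive and negative terms and applying Lemma A.3 gives
$$\|P_n-P\|_{n,m}\le\mathcal O\big(\sqrt{\ell(n,m)/n}\big)+2P_n(\Omega_r^c)+2P(\Omega_r^c).$$
Letting $n\to\infty$ and then $r\to\infty$, we obtain
$$\|P_n-P\|_{n,m_n}\to0\quad\text{whenever }m_n=o(n).\tag{11}$$

Take $m_n=\lceil n/a_n\rceil$. Then also $\|P-\bar f\lambda\|_{n,m_n}\to0$. This is trivial under (H1). Otherwise it is Lemma A.4 for $\phi=f-\bar f$, whose integral over every set $\{D\in I\}$ is zero.

Fix $\epsilon,\eta>0$. Choose a continuous function $\gamma$ with compact support in $(0,\infty)$ that is within $\epsilon$ of $dQ/dV$ in $L^1(V)$. Then $\|\gamma(D)-\bar f\|_{L^1}<\epsilon$. The functions $\gamma(D_n)$ converge uniformly to $\gamma(D)$ and eventually vanish outside a fixed bounded set. Hence $\kappa_n=P_n-\gamma(D_n)\lambda$ satisfies
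$$\limsup_n\|\kappa_n\|_{n,m_n}\le\epsilon.$$

*Step 2: A maximal inequality.* Call a shell $L$ *bad* if $N(L)\ge a_n$ and $|\kappa_n(L)|>\eta\lambda(L)$. Let $F_n$ be the union of all bad shells. A disjoint family of bad shells has at most $m_n$ members. As in the Hardy–Littlewood inequality, the two facts about intervals give
$$\lambda(F_n)\le2\|\kappa_n\|_{n,m_n}/\eta.$$
The set $F=\{|\gamma(D)-\bar f|>\eta\}$ satisfies $\lambda(F)\le\epsilon/\eta$.

*Step 3: Localisation.* Since $Q$ has no atoms, $Q$-almost every $t$ has the property that $Q$ charges every non-degenerate interval with endpoint $t$. Hence, for a.e. $x$, either $\bar f(x)=0$ or $D(x)$ has this property. Fix such an $x\notin F$. We show that $x\in\{\mathcal E_n>3\eta\}\setminus F_n$ for only finitely many $n$.

Suppose otherwise. Along a subsequence there are then $k$-shells $L_n\ni x$, with $a_n\le k\le b_n$, which are not bad and satisfy
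$$|P_n(L_n)/\lambda(L_n)-\bar f(x)|>3\eta.\tag{12}$$
They have positive volume, as they are not bad. If $\bar f(x)=0$, then (9) and (12) give $\lambda(L_n)\to0$.

We claim that $\sup_{L_n}|D-D(x)|\to0$. If not, along a further subsequence there are $y_n\in L_n$ with $D(y_n)\to t\ne D(x)$. By (8), $L_n$ eventually contains $\{D\in J\}$ for any non-degenerate compact interval $J$ strictly between $t$ and $D(x)$. If $\bar f(x)>0$, choose $J$ with $Q(J)>0$, which contradicts (9). If $\bar f(x)=0$, note that $\{D\in J\}$ has interior points by continuity of $D$, which contradicts $\lambda(L_n)\to0$. The claim follows.

If $\bar f(x)>0$, then $D(x)>0$, and the claim shows that $L_n$ is eventually bounded. So $\lambda(L_n)$ is eventually finite in both cases. The ratio $P_n(L_n)/\lambda(L_n)$ is within $\eta$ of the average of $\gamma(D_n)$ over $L_n$. This average tends to $\gamma(D(x))$, which is within $\eta$ of $\bar f(x)$. This contradicts (12).

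For every ball $B$, dominated convergence and Step 2 now give
$$\limsup_n\lambda(B\cap\{\mathcal E_n>3\eta\})\le3\epsilon/\eta.$$
Letting $\epsilon\to0$ shows that $\mathcal E_n\to0$ in measure.

*Step 4: Ties.* Assume (M), (P) or (H2), and fix $\theta\in(0,1)$. Let $\tau_n$ be the restriction of $P_n$ to the level sets $\{D_n=t\}$ that contain at least $\theta a_n$ observations. There are at most $n/(\theta a_n)$ such levels. Apply (11), and Lemma A.4 with $\phi=f$, to these one-point intervals. Since $Q$ has no atoms, $\tau_n(\mathbb R^d)\to0$.

As in Step 2, the union of the shells with $\tau_n(L)>\eta\lambda(L)$ has volume at most $2\tau_n(\mathbb R^d)/\eta\to0$. Every $k$-shell with $k\ge a_n$ satisfies
$$0\le N(L)-k\le n\tau_n(L)+2\theta N(L).$$
For $x$ outside that union and all shells in the definition of $\mathcal E_n(x)$, therefore,
$$\Big|\frac k{n\lambda(L)}-\bar f(x)\Big|\le\mathcal E_n(x)+\eta+2\theta\big(\bar f(x)+\mathcal E_n(x)\big).$$
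As $\eta$ and $\theta$ are arbitrary, $N(L)$ may be replaced by $k$.

*Step 5: Several groups.* The observations of group $i$ form an i.i.d. sequence, and $n_i/n\to\pi_i$ a.s. The event fixed at the beginning does not depend on the bounds for $k$. We may thus apply Steps 1–4 at group size $r$ with the random bounds $\min\{a_n:n_i=r\}$ and $\max\{b_n:n_i=r\}$, which a.s. satisfy the same growth conditions. Multiplication by $n_i/n$ gives (3) and its version with $k$. Taking quotients gives the limit of the volume ratio. □

**Proof of Corollary 3.3:** The rule maximises the scores $N_i(L_i)/(n\lambda(L_i))$ or $k/(n\lambda(L_i))$. Once all of them are sufficiently close to their limits $\pi_i\bar f_i(x)$, we have $c_n(x)\in\bar{\mathcal B}(x)$. By Theorem 3.2, the mixture probability of $\{x:c_n(x)\notin\bar{\mathcal B}(x)\}$ tends to zero a.s. The integrand in (1) is bounded by the mixture density, so this set contributes $o(1)$. This proves (a) and (b). For (c), note that $i\in\bar{\mathcal B}(x)$ implies
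$$\max_j\pi_jf_j(x)-\pi_if_i(x)\le\sum_j\pi_j|f_j(x)-\bar f_j(x)|.\qquad\square$$

**Proof of Theorem 3.4:** By Section 4, $D=\Psi\circ M$ with $\Psi$ given by (4), and $\Psi'$ is continuous and negative on $(0,r_0)$. Splitting $\mathcal K$ in two if necessary, assume that it lies in the interior of
$$A=\{r_1\le M\le r_2\},\qquad0<r_1<r_2<r_0,$$
where in the case (P) all points of $A$ are regular. Then $A\subset\Omega_r$ for some $r$. There is $c_0>0$ such that $Q(J)\ge c_0|J|$ for all intervals $J\subset D(A)$. All estimates below are uniform in $x$, $k$ and $L$.

*Step 1: Localisation.* Put $w=\sup_L|D-D(x)|$. By (8), (9) and the Glivenko–Cantelli theorem, $w\to0$. Hence eventually $L\subset A$, and (8) gives
$$c_0(w-4\delta_n)\le P(L).\tag{13}$$

*Step 2: Ties.* We show that each level set of $D_n$ contained in $A$ has probability $\mathcal O(\log n/n)$. In the cases (M) and (P) it is null, by Lemma A.2.

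In the case (H), use the usual sample depth. Let $y$ and $y+sv$, with $s>0$, be points of $A$ on a ray from $\mu$ with unit direction $v$. The population minimising direction at $y$ is unique and proportional to $\Sigma^{-1}(y-\mu)$. By (7) and compactness, the empirical minimiser $u$ approaches it uniformly on $A$. So $u^\top v$ is bounded below by a positive constant, and the slab $H(u,y)\setminus H(u,y+sv)$ has probability at least a constant times $s$.

By (7), this slab contains an observation once $s\ge C\log n/n$, and then $D_n(y+sv)<D_n(y)$. A level set therefore meets each ray within $A$ in a set of diameter $\mathcal O(\log n/n)$. Integration in polar coordinates proves the assertion.

*Step 3: Conclusion.* Apply Lemma A.3 with $m=1$ to the two boundary levels of $L$. This gives $N(L)=k+\mathcal O(\log n)$. Applying it to $L$ itself gives
$$nP(L)=k\Big(1+\mathcal O\big(\sqrt{\log n/k}\big)\Big).$$
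By (13), $|M(y)-M(x)|=\mathcal O(k/n+\delta_n)$ for all $y\in L$. Since $\omega$ is subadditive,
$$P(L)/\lambda(L)=f(x)+\mathcal O\big(\omega(k/n+\delta_n)\big).$$
The last two displays and the boundedness of $f$ prove the theorem. □
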